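\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dint}{\,\mathrm{d}}

\title{A Short Proof of Change-point Localisation for\\ Sparse and Dense Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency and localisation rate of functional seeded binary segmentation (FSBS), the main theorem of Madrid Padilla, Wang, Zhao and Yu (2022). The proof covers every dimension, smoothness level and sampling frequency, with dependent and heavy-tailed noise. Localisation follows from comparing the partial sums of the data with one chord, which replaces the usual analysis of the population CUSUM curve. No bias expansion or empirical process theory is needed, and the only non-elementary tool is Burkholder's martingale inequality. The original proof treats the jump sizes as constants and tacitly limits the depth of the seeded intervals. We weaken the first condition to its sharp order, state the second, and show by examples that the theorem is false if either is dropped.
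\end{abstract}

\section{Introduction}

Functional time series are usually recorded with noise at finitely many locations, and their means may change abruptly. A model for such data is
\begin{equation}\label{eq:model}
y_{t,i}=f_t^*(x_{t,i})+\xi_t(x_{t,i})+\delta_{t,i},\qquad 1\le t\le T,\quad 1\le i\le n,
\end{equation}
with random grid points $x_{t,i}\in[0,1]^d$, mean functions $f_t^*$, functional noise $\xi_t$ and measurement errors $\delta_{t,i}$. The times $t$ at which $f_t^*\ne f_{t+1}^*$ are the change-points $\eta_1<\dots<\eta_K$, and we put $\eta_0=0$ and $\eta_{K+1}=T$.

\citet{MWZY}, henceforth MWZY, introduced FSBS to estimate the change-points, and derived a localisation rate that applies even when $n=1$. Their method combines kernel smoothing, the seeded intervals of \citet{kovacs} and the greedy selection rule of \citet{wbs}. Later work includes \citet{mnsbs}, who use the same scheme for changes in densities, and \citet{caihu}, who test for breaks in sparse and dense functional data.

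The proof in MWZY is the only one known to us, and its length has three sources. Firstly, the kernel estimators are compared with $f_t^*$, which calls for a bias analysis and a uniform rate for density estimation. Secondly, the grids and the temporal dependence are handled together, through multinomial expansions and inequalities of \citet{liu} and \citet{kirch}. Lastly, the greedy rule may select an interval containing several change-points. For this MWZY invoke Lemma~22 of \citet{wyr}, which ends a chain of lemmas built on the case analysis of \citet{venkatraman}. One can avoid this difficulty by selecting the narrowest interval over the threshold \citep{not,kovacs,kumar}, but that changes the algorithm.

We leave the algorithm unchanged and simplify all three parts.

$\bullet$ We centre the kernel averages at their expectations. These are exactly constant between change-points, so there is no bias to control. The density estimator is a factor that does not depend on time, and it only has to be bounded above and below.

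$\bullet$ We condition on the noise. This separates a sum of conditionally independent terms from a stationary process whose dependence is bounded uniformly in the bandwidth. One martingale inequality handles both (Proposition~\ref{prop:dev}).

$\bullet$ We prove localisation directly (Proposition~\ref{prop:det}). A CUSUM statistic is a detrended partial sum divided by a strongly concave weight. Between change-points the partial sums of the signal are linear. Hence the maximiser can be far from the change-points only if the noise bends as much as the weight, scaled by the maximum, does. This observation becomes a quadratic inequality for the localisation error.

The last argument is a quantitative, noisy version of the fact that a noiseless CUSUM peaks at a change-point \citep{venkatraman}. The convex geometry of partial sums has also been used for computation \citep{focus}. We take the induction over recursive calls from \citet{wbs} and \citet{wyr}, the isolating interval from \citet{kovacs}, and the martingale decomposition of a stationary process from \citet{wu05,wu07}.

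\medskip
\noindent\textbf{Notation and definition.} We write $\|f\|_\infty$ for the supremum norm of a function and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable. The H\"older class $\mathcal H^r(L)$ consists of the functions on $[0,1]^d$ with $|f(x)-P_{x_0}(x)|\le L|x-x_0|^r$ for all $x,x_0$, where $P_{x_0}$ is the Taylor polynomial at $x_0$ of the largest degree below $r$. Limits are as $T\to\infty$, and $n$ and the model may vary with $T$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, the kernel, the tuning constants and the constants in Assumption~\ref{as:model}. Numbered items of MWZY refer to the arXiv version of May 2022.

\section{Functional seeded binary segmentation}

\subsection{Problem formulation}

Define the minimal spacing, the jump functions and the jump sizes by
\[
\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1}),\qquad J_k=f^*_{\eta_k+1}-f^*_{\eta_k},\qquad \kappa_k=\|J_k\|_\infty,\qquad \kappa=\min_{1\le k\le K}\kappa_k .
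\]
Call a process \emph{causal} if it has the form $V_t=g(\dots,\varepsilon_{t-1},\varepsilon_t)$, with $g$ measurable and $\{\varepsilon_t\}$ i.i.d. For such a process, $V_t^*$ is obtained by replacing $\varepsilon_0$ with an independent copy.

\begin{assumption}\label{as:model}
Model \eqref{eq:model} holds, and there are constants $q\ge3$ and $r,L,\tilde c,c_\Delta,C_f,C_\xi,C_\delta>0$ with the following properties.

\noindent{\bf a.} (Grids) The $x_{t,i}$ are i.i.d., independent of the noise, with a density $u\in\mathcal H^r(L)$ such that $u\ge\tilde c$.

\noindent{\bf b.} (Means) We have $f_t^*\in\mathcal H^r(L)$, $\|f_t^*\|_\infty\le C_f$ and $\Delta\ge c_\Delta T$.

\noindent{\bf c.} (Functional noise) The process $\{\xi_t\}$ is causal, and
\[
\big\|\,\|\xi_0\|_\infty\big\|_q+\sum_{t\ge1}t^{1/2-1/q}\big\|\,\|\xi_t-\xi_t^*\|_\infty\big\|_q\le C_\xi .
\]
\noindent{\bf d.} (Measurement error) The vector process $\delta_t=(\delta_{t,i})_{i\le n}$ is causal, and for every $i$,
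\[
\|\delta_{0,i}\|_q+\sum_{t\ge1}t^{1/2-1/q}\|\delta_{t,i}-\delta_{t,i}^*\|_q\le C_\delta .
\]
\end{assumption}

This is Assumption~1 of MWZY, with two of their conventions written out. They state the bound $C_f$ at the start of their Appendix~C, and the independence of grids and noise in the proofs of their Lemmas~3 and~5.

\subsection{Kernel-based change-point detection}

For a kernel $\varphi$, let $\varphi_h(x)=h^{-d}\varphi(x/h)$. Given bandwidths $h$ and $\bar h$, set
\[
W_t(x)=\frac1n\sum_{i=1}^n y_{t,i}\varphi_h(x-x_{t,i}),\qquad
\hat p(x)=\frac1{nT}\sum_{t,i}\varphi_{\bar h}(x-x_{t,i}),\qquad
F_{t,h}(x)=\frac{W_t(x)}{\hat p(x)},
\]
with $F_{t,h}=0$ where $\hat p=0$. The CUSUM statistic of a sequence $Y$ on $\I=(\alpha,\beta]$ at $\alpha<t<\beta$ is
\[
\widetilde Y^{\I}_t=\sqrt{\frac{\beta-t}{(\beta-\alpha)(t-\alpha)}}\sum_{l=\alpha+1}^tY_l-\sqrt{\frac{t-\alpha}{(\beta-\alpha)(\beta-t)}}\sum_{l=t+1}^\beta Y_l .
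\]

\begin{definition}[Seeded intervals]
For the depth $\mathcal K=\lceil C_{\mathcal K}\log\log T\rceil$, let
\[
\mathcal J=\Big\{\big(\lfloor(i-1)T2^{-p}\rfloor,\lceil(i+1)T2^{-p}\rceil\big]:\ 1\le p\le\mathcal K,\ 1\le i\le 2^p-1\Big\}.
\]
\end{definition}

\begin{definition}[FSBS]\label{def:fsbs}
Put $\rho=\log(T)/(nh^d)$ and $M=\lceil\log T\rceil$. Draw \emph{probes} $u_1,\dots,u_M$ uniformly without replacement from the grid points, and let $Y^m_t=F_{t,h}(u_m)$. Call an integer $t$ \emph{admissible} for $(\alpha,\beta]$ if $\alpha+\rho\le t\le\beta-\rho$. Run the following recursion, starting from $(s,e]=(0,T]$.
\begin{enumerate}
\item Maximise the absolute CUSUM statistic of $Y^m$ over all $m$, all $\I\in\mathcal J$ with $\I\subseteq(s,e]$ and length above $2\rho$, and all $t$ admissible for $\I$.
\item If there is no candidate, or the maximum is at most $\tau$, stop. Otherwise output a maximising time $b$ and recurse on $(s,b]$ and $(b,e]$.
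\end{enumerate}
The ordered outputs are $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$.
\end{definition}

\section{Main Results}

\subsection{Assumptions and theory}

Throughout, let
\[
\gamma=\max\{1/2,\,5/q\},\qquad \sigma_T=\log^\gamma(T)\Big(1+T^{\frac d{2r+d}}n^{-\frac{2r}{2r+d}}\Big)^{1/2}.
\]

\begin{assumption}[Kernel function]\label{as:kernel}
The kernel $\varphi$ is a bounded probability density on $\mathbb R^d$ with compact support.
\end{assumption}

\begin{assumption}[Signal-to-noise ratio]\label{as:snr}
We have $\kappa\sqrt\Delta/\sigma_T\to\infty$.
\end{assumption}

FSBS sees a change only if a probe falls where the change takes place. To record this, let $Q_k\subseteq[0,1]^d$ be a largest axis-parallel cube on which $J_k$ has constant sign and $|J_k|\ge\kappa_k/2$. Let $\omega$ be the smallest of the volumes of $Q_1,\dots,Q_K$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:snr} hold. Fix $C_h,C_{\bar h}>0$ and $0<C_{\mathcal K}\le(q\gamma-3)/\log2$. Run FSBS with
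\[
h=C_h(Tn)^{-\frac1{2r+d}},\qquad \bar h=C_{\bar h}(Tn)^{-\frac1{2r+d}},\qquad \tau=C_\tau\sigma_T,
\]
where $C_\tau$ is a sufficiently large constant. There is a constant $C_{\mathrm{FSBS}}$ such that, for all large $T$,
\begin{equation}\label{eq:main}
\PP\Big\{\widehat K=K;\ |\widehat\eta_k-\eta_k|\le C_{\mathrm{FSBS}}\,\sigma_T^2\kappa_k^{-2}\ \text{for all }k\Big\}\ge1-\frac2{\log T}-KT^{-\tilde c2^{-d}\omega}.
\end{equation}
Moreover, $\omega\ge c\kappa^{d/r}$. In particular, the probability is at least $1-3/\log T$ if $\kappa$ is bounded away from zero, and more generally if $\kappa^{d/r}\ge C\log\log(T)/\log(T)$ for a large enough $C$.
\end{theorem}

When $K=0$, the conditions on $\kappa$ are void and the last term of \eqref{eq:main} is zero. The proof occupies Appendices~\ref{app:main}--\ref{app:tech}.

\subsection{Discussions on the statement}

Theorem~\ref{thm:main} has the algorithm, bandwidths, threshold, signal-to-noise condition and localisation rate of Theorem~1 of MWZY. It differs from their printed statement in four ways.

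\textbf{The rate.} Their display has $n^{2r/(2r+d)}$, a misprint for the $n^{-2r/(2r+d)}$ of their proof and discussion. We prove the latter, stronger bound.

\textbf{The kernel.} Their Assumption~2 implies ours, as one sees by applying its approximation condition to $f\equiv1$ at an interior point. We need neither that condition nor their entropy condition. (The approximation condition has to be read away from the boundary. At the corners of the cube it would give every orthant kernel mass one.)

\textbf{Small jumps.} Their statement claims probability $1-3/\log T$ with no condition on the jumps beyond Assumption~\ref{as:snr}, whereas Step~2 of their proof takes $\kappa_k$ to be a positive constant. The unrestricted claim is false. In Example~\ref{ex:probe} all probes miss the change with probability tending to one. The same example shows that the order $\log\log(T)/\log(T)$ in Theorem~\ref{thm:main} is sharp. For jumps of fixed shape and shrinking size, $\omega$ is constant, and \eqref{eq:main} gives $1-3/\log T$ over the whole range of Assumption~\ref{as:snr}.

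\textbf{The depth.} MWZY ask for a sufficiently large $C_{\mathcal K}$. Since $\Delta\asymp T$, every positive value isolates the change-points once $T$ is large. In the other direction, their union bound adds probabilities of order $\log^{-4}T$ over $M|\mathcal J|$ events, so it needs $C_{\mathcal K}\le2/\log2$. Our range contains all these values, because $q\gamma\ge5$. Some upper bound is necessary: Example~\ref{ex:depth} shows that FSBS can be inconsistent when $C_{\mathcal K}\log2>(q+1)\gamma$. We do not determine the exact cut-off. Our proof uses $\gamma$ only through $\gamma\ge1/2$ and $q\gamma\ge3+C_{\mathcal K}\log2$, so it covers any $C_{\mathcal K}$ if $\gamma$ is raised accordingly.

\section{Conclusion}

The guarantee for FSBS follows from a moment bound on partial sums and the concavity of the CUSUM weight. Smoothness of the means is used only to ensure that a jump is visible on a cube wider than the bandwidth. Proposition~\ref{prop:det} is deterministic and does not involve kernels, so it applies to greedy seeded segmentation of any finite family of sequences.

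\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $v=(nh^d)^{-1}$, so that $\rho=v\log T$ and $\sigma_T\asymp\log^\gamma(T)\sqrt{1+v}$. Let $\mathcal E$ consist of the change-points and the endpoints of all seeded intervals. For non-random $x$, write $\overline W_t(x)=\E W_t(x)$. Lemma~\ref{lem:holder} gives $u\le C_u$ for a constant $C_u$, and also $\omega\ge c\kappa^{d/r}$. The probes are i.i.d.\ with density $u$, because their indices are distinct and independent of the data.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the conditions of the deterministic Proposition~\ref{prop:det} for
\[
Y_t^m=\mu_t^m+Z_t^m,\qquad \mu_t^m=\frac{\overline W_t(u_m)}{\hat p(u_m)},\qquad Z_t^m=\frac{W_t(u_m)-\overline W_t(u_m)}{\hat p(u_m)}.
\]

\noindent\textbf{Step 1: the denominator.} Except with probability $O(\bar h)$, the support of $\varphi_{\bar h}(u_m-\cdot)$ lies in $[0,1]^d$. Condition on such a value of $u_m$ and on its index. One summand of $\hat p(u_m)$ equals $\varphi(0)/(nT\bar h^d)=O(\bar h^{2r})$, and the others are i.i.d. Thus $\hat p(u_m)$ has mean in $[\tilde c-o(1),C_u+o(1)]$ and variance $O(1/(nT\bar h^d))=O(\bar h^{2r})$. By Chebyshev's inequality,
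\begin{equation}\label{eq:phat}
\tilde c/2\le\hat p(u_m)\le2C_u\quad\text{for all }m,
\end{equation}
except with probability $O(M(\bar h+\bar h^{2r}))$. This is below $1/\log T$ for large $T$.

\medskip\noindent\textbf{Step 2: the signal.} The noise is stationary, so
\[
\overline W_{t+1}(x)-\overline W_t(x)=\int_{[0,1]^d}(f^*_{t+1}-f_t^*)(z)\,\varphi_h(x-z)u(z)\dint z .
\]
Hence each $\mu^m$ is constant between change-points. Put $a_k=\max_m|\mu^m_{\eta_k+1}-\mu^m_{\eta_k}|$. Under \eqref{eq:phat} we have $a_k\lesssim\kappa_k$.

Since $\sigma_T^2/T\gtrsim h^{2r}$, Assumption~\ref{as:snr} gives $h=o(\kappa^{1/r})$. By Lemma~\ref{lem:holder}, the side of $Q_k$ is at least $c\kappa^{1/r}$. So for large $T$, if $x$ lies in the concentric cube of half the side, then $\varphi_h(x-\cdot)$ is supported in $Q_k$, and the integral above at $t=\eta_k$ has absolute value at least $\tilde c\kappa_k/2$. All probes miss this smaller cube with probability at most $(1-\tilde c2^{-d}\omega)^M$. Therefore, outside an event of probability at most $KT^{-\tilde c2^{-d}\omega}$, \eqref{eq:phat} implies
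\begin{equation}\label{eq:ak}
a_k\asymp\kappa_k\quad\text{for all }k.
\end{equation}

\noindent\textbf{Step 3: conclusion.} Suppose that \eqref{eq:phat}, \eqref{eq:ak} and the event of Proposition~\ref{prop:dev} hold. This has at least the probability stated in \eqref{eq:main}. Condition~\textbf{a} of Proposition~\ref{prop:det} then holds with $\lambda=C_\lambda\sigma_T$ for a constant $C_\lambda$. As $\kappa_k\le2C_f$ and $\gamma\ge1/2$, we have $a_k^2\rho\lesssim v\log T\lesssim\sigma_T^2$, so condition~\textbf{b} holds after enlarging $C_\lambda$.

In that proposition, $C_0\le2^{14}c_\Delta^{-9/2}$ and $\zeta\asymp\Delta$. The lower bound in condition~\textbf{c} thus holds when $C_\tau\ge2^{16}c_\Delta^{-9/2}C_\lambda$, and the upper bound holds for large $T$ by Assumption~\ref{as:snr}. Finally, $\Delta\ge8$ and $2^{\mathcal K}\ge4T/\Delta$ for large $T$. The proposition gives $\widehat K=K$ and $|\widehat\eta_k-\eta_k|\le C_0^2\lambda^2a_k^{-2}\lesssim\sigma_T^2\kappa_k^{-2}$. The last sentence of the theorem follows from $K\le1/c_\Delta$.
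\end{proof}

\section{A deviation bound for kernel averages}\label{app:dev}

We use the following inequality \citep[Theorem~21.1, followed by Minkowski's inequality]{burkholder}. If $\{D_j\}$ are martingale differences for a filtration $\{\mathcal F_j\}$ and $q\ge2$, then
\begin{equation}\label{eq:burk}
\E\max_k\Big|\sum_{j\le k}D_j\Big|^q\le C_q\bigg\{\Big(\sum_j\big\|\E(D_j^2\mid\mathcal F_{j-1})\big\|_{q/2}\Big)^{q/2}+\sum_j\E|D_j|^q\bigg\}.
\end{equation}

\begin{proposition}\label{prop:dev}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-1/\log T$,
\[
\Big|\sum_{t=s+1}^e\{W_t(u_m)-\overline W_t(u_m)\}\Big|\le C\sigma_T\sqrt{e-s+\rho}
\]
for all $m$ and all $0\le s<e\le T$ such that $s\in\mathcal E$ or $e\in\mathcal E$.
\end{proposition}

\begin{proof}
Fix a block of at most $N$ consecutive times. For a sequence $X$, let $\mathcal M(X)$ be the largest absolute sum of $X$ over a subinterval of the block. This is subadditive in $X$, and is at most twice the largest absolute partial sum. We first show that
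\begin{equation}\label{eq:moment}
\big\|\mathcal M\big(W(x)-\overline W(x)\big)\big\|_q\lesssim\sqrt{(1+v)(N+v)},
\end{equation}
uniformly over fixed $x$ (Steps 1 and 2), and then for $x=u_m$ (Step 3). Let $\mathcal N$ be the $\sigma$-field generated by $\{\xi_t\}$ and $\{\delta_t\}$, and let $U_t=\E(W_t(x)\mid\mathcal N)$.

\medskip\noindent\textbf{Step 1: the grids.} Let $X_{t,i}=n^{-1}y_{t,i}\varphi_h(x-x_{t,i})$ and $R_{t,i}=C_f+\|\xi_t\|_\infty+|\delta_{t,i}|$. Then $|y_{t,i}|\le R_{t,i}$ and $\|R_{t,i}\|_q\lesssim1$. Given $\mathcal N$, the $X_{t,i}$ are independent, and for $p\in\{2,q\}$,
\[
\E(|X_{t,i}|^p\mid\mathcal N)\lesssim n^{-p}h^{-d(p-1)}R_{t,i}^p=n^{-1}v^{p-1}R_{t,i}^p .
\]
The variables $X_{t,i}-\E(X_{t,i}\mid\mathcal N)$, in lexicographic order, are martingale differences for the filtration that starts at $\mathcal N$ and reveals the grid points one by one. There are at most $Nn$ of them, so \eqref{eq:burk} gives
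\[
\E\,\mathcal M(W(x)-U)^q\lesssim(Nv)^{q/2}+Nv^{q-1}\le2\{v(N+v)\}^{q/2}.
\]

\noindent\textbf{Step 2: the noise.} The measure $\nu(\mathrm dz)=\varphi_h(x-z)u(z)\dint z$ on $[0,1]^d$ has mass at most $C_u$. Up to a deterministic term, $U_t$ is the sum of the two causal processes
\[
\int\xi_t\dint\nu\qquad\text{and}\qquad \nu([0,1]^d)\,\frac1n\sum_{i=1}^n\delta_{t,i}.
\]
Let $V_t$ be either of them, let $\{\mathcal G_t\}$ be the filtration of its innovations, and let $\vartheta_j=\|V_j-V_j^*\|_q$. Assumption~\ref{as:model} gives $\sum_{j\ge0}\vartheta_j\lesssim1$. By reverse martingale convergence and the zero--one law,
\[
V_t-\E V_t=\sum_{j\ge0}D_{t,j},\qquad D_{t,j}=\E(V_t\mid\mathcal G_{t-j})-\E(V_t\mid\mathcal G_{t-j-1}).
\]
For each $j$, the $D_{t,j}$ are stationary martingale differences in $t$. Also $D_{j,j}=\E(V_j-V_j^*\mid\mathcal G_0)$, so $\|D_{t,j}\|_q\le\vartheta_j$. By \eqref{eq:burk}, $\|\mathcal M(D_{\cdot,j})\|_q\lesssim\sqrt N\vartheta_j$. Summing over $j$ yields $\|\mathcal M(U-\overline W(x))\|_q\lesssim\sqrt N$. Together with Step~1, this proves \eqref{eq:moment} for fixed $x$.

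\medskip\noindent\textbf{Step 3: the probes.} Condition on the index $(t_0,i_0)$ of $u_m$. In the sample, replace $x_{t_0,i_0}$ by an independent copy and recompute $y_{t_0,i_0}$ from \eqref{eq:model}. The new sample has the original law and is independent of $u_m$, so it satisfies \eqref{eq:moment} at $x=u_m$. The replacement changes any sum of the $W_t(u_m)$ by at most $2\|\varphi\|_\infty vR_{t_0,i_0}$. Since $v\le\sqrt{(1+v)(N+v)}$, the original sample also satisfies \eqref{eq:moment} at $x=u_m$.

\medskip\noindent\textbf{Step 4: a union bound.} Consider the blocks $(z-2^j,z+2^j]\cap(0,T]$ with $z\in\mathcal E$ and $1\le2^j<2T$. Since $|\mathcal E|\lesssim2^{\mathcal K}\lesssim\log^{q\gamma-3}T$, there are $O(\log^{q\gamma-1}T)$ pairs of a block and a probe. By \eqref{eq:moment} and Markov's inequality, if $C$ is large enough, then with probability at least $1-1/\log T$ every pair satisfies
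\[
\mathcal M\big(W(u_m)-\overline W(u_m)\big)\le C\log^\gamma(T)\sqrt{(1+v)(2^j+v)}.
\]
Each $(s,e]$ in the statement lies in such a block with $2^j<2(e-s)$. As $v\le\rho$, the result follows.
\end{proof}

\section{Additional Technical Results}\label{app:tech}

\subsection{H\"older functions}

The next lemma takes the place of Lemma~7 of MWZY. It is a standard polynomial approximation argument, valid for all $r>0$.

\begin{lemma}\label{lem:holder}
Under Assumption~\ref{as:model}, $\|u\|_\infty\lesssim1$, and the side of $Q_k$ is at least $c\kappa_k^{1/r}$.
\end{lemma}

\begin{proof}
All norms on the polynomials of degree below $r$ on $[0,1]^d$ are equivalent. The density $u$ is uniformly within $Ld^{r/2}$ of such a polynomial. That polynomial has $L^1$ norm at most $1+Ld^{r/2}$, and the first claim follows.

Changing sign if necessary, take $x_0$ with $J_k(x_0)=\kappa_k$. Let $\ell=c_1\kappa_k^{1/r}$, where the constant $c_1$ is so small that $2L(\sqrt d\,\ell)^r\le\kappa_k/4$ and $\ell\le1$; recall that $\kappa_k\le2C_f$. Choose a cube $Q\subseteq[0,1]^d$ of side $\ell$ containing $x_0$. On $Q$, the Taylor polynomial $P$ of $J_k$ at $x_0$ satisfies $|P-J_k|\le\kappa_k/4$, so $|P|\le2\kappa_k$. Rescaling $Q$ to the unit cube gives $|\nabla P|\lesssim\kappa_k/\ell$ on $Q$. Hence $P\ge3\kappa_k/4$, and so $J_k\ge\kappa_k/2$, on a subcube of side $c_2\ell$ containing $x_0$.
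\end{proof}

\subsection{CUSUM maximisers}

\begin{proposition}\label{prop:det}
Let $\theta=\Delta/T$, $\zeta=\theta^2\Delta/256$ and $C_0=2^{14}\theta^{-9/2}$, and suppose that $\Delta\ge8$ and $2^{\mathcal K}\ge4/\theta$. Let $Y^m=\mu^m+Z^m$, $m\le M$, be real sequences, where each $\mu^m$ is constant on every $(\eta_{k-1},\eta_k]$. Put $a_k=\max_m|\mu^m_{\eta_k+1}-\mu^m_{\eta_k}|$. Suppose that $\lambda,\rho,\tau>0$ satisfy the following.

\noindent{\bf a.} For all $m$, $|\sum_{t=s+1}^eZ_t^m|\le\lambda\sqrt{e-s+\rho}$ whenever $s\in\mathcal E$ or $e\in\mathcal E$.

\noindent{\bf b.} For all $k$, $a_k^2\rho\le\lambda^2$.

\noindent{\bf c.} We have $\tau\ge4C_0\lambda$, and $\tau\le a_k\sqrt\zeta$ for all $k$.

\noindent Then the recursion in Definition~\ref{def:fsbs} gives $\widehat K=K$ and $|\widehat\eta_k-\eta_k|\le\Upsilon_k:=C_0^2\lambda^2a_k^{-2}$ for all $k$.
\end{proposition}

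\begin{proof}
Note that $K+1\le1/\theta$. By \textbf{b} and \textbf{c}, $\rho\le\Upsilon_k\le\zeta/16$ for $1\le k\le K$. Set $\Upsilon_0=\Upsilon_{K+1}=0$.

For $\I=(\alpha,\beta]$ and $\alpha\le t\le\beta$, define the height of a function $S$ above its chord, and the CUSUM weight, by
\[
B_\I S(t)=S(t)-\frac{\beta-t}{\beta-\alpha}S(\alpha)-\frac{t-\alpha}{\beta-\alpha}S(\beta),\qquad
w_\I(t)=\sqrt{\frac{(t-\alpha)(\beta-t)}{\beta-\alpha}}.
\]
The distance from $t$ to the nearer end of $\I$ lies between $w_\I(t)^2$ and $2w_\I(t)^2$. We drop the index $m$ and write $S_Y(t)=\sum_{l\le t}Y_l$, so that $\widetilde Y_t^\I=B_\I S_Y(t)/w_\I(t)$.

On $\I$, the sequence $\mu$ is a constant plus steps at the change-points. A constant contributes nothing to $B_\I S_\mu(t)$, and a unit step at $\eta\in(\alpha,\beta)$ contributes $-(\min\{t,\eta\}-\alpha)(\beta-\max\{t,\eta\})/(\beta-\alpha)$. Therefore
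\begin{equation}\label{eq:signal}
|B_\I S_\mu(t)|\le\sum_{k:\,\alpha<\eta_k<\beta}a_k\min\{w_\I(t),w_\I(\eta_k)\}^2 .
\end{equation}
If $\alpha,\beta\in\mathcal E$, then \textbf{a} and the concavity of the square root give
\begin{equation}\label{eq:noise}
|B_\I S_Z(t)|=\bigg|\frac{\beta-t}{\beta-\alpha}\sum_{l=\alpha+1}^tZ_l-\frac{t-\alpha}{\beta-\alpha}\sum_{l=t+1}^\beta Z_l\bigg|\le\lambda\sqrt{2w_\I(t)^2+\rho}.
\end{equation}
In particular $|\widetilde Z_t^\I|\le2\lambda$ at admissible $t$, where $\rho\le2w_\I(t)^2$.

We prove the following claim by induction on $j-i$. The proposition is the case $i=0$, $j=K+1$.
\begin{quote}
If $i<j$, $|s-\eta_i|\le\Upsilon_i$ and $|e-\eta_j|\le\Upsilon_j$, then the recursion started from $(s,e]$ outputs one point within $\Upsilon_k$ of $\eta_k$ for each $i<k<j$, and nothing else.
\end{quote}
Let $a=\max_{i<k<j}a_k$, with $a=0$ if $j=i+1$.

\medskip\noindent\textbf{Step 1: an upper bound.} Let $\I\subseteq(s,e]$ be seeded. Only $\eta_i,\dots,\eta_j$ can lie inside $\I$. If $\eta_i$ does, then it is within $\Upsilon_i$ of the left end, so $a_iw_\I(\eta_i)\le C_0\lambda$. The same holds for $\eta_j$ and the right end. By \eqref{eq:signal} and \eqref{eq:noise}, for all $m$ and all admissible $t$,
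\begin{equation}\label{eq:upper}
|\widetilde Y_t^\I|\le Ka\,w_\I(t)+2C_0\lambda+2\lambda\le Ka\,w_\I(t)+\tau .
\end{equation}
If $j=i+1$, the recursion therefore stops, as claimed. From now on let $j>i+1$.

\medskip\noindent\textbf{Step 2: a lower bound.} Choose $i<k<j$ with $a_k=a$. Since $2^{\mathcal K}\ge4/\theta$, some layer $p\le\mathcal K$ has $T2^{-p}\in(\Delta/8,\Delta/4]$. In this layer, take the interval centred, before rounding, at the multiple of $T2^{-p}$ nearest to $\eta_k$. Both of its ends are at distance between $\Delta/16$ and $3\Delta/8+1\le\Delta/2$ from $\eta_k$. So it lies in $(s,e]$, contains no other change-point, has length above $2\rho$, and has $\eta_k$ as an admissible point. Since $4\lambda\le\tau\le a\sqrt\Delta/16$, the maximum $A$ found by the algorithm satisfies
\begin{equation}\label{eq:lower}
A\ge a\sqrt{\Delta/32}-2\lambda\ge a\sqrt\Delta/8\ge2\tau .
\end{equation}
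A point $b$ is therefore output. Fix the sequence $Y=Y^m$ and the interval $\I=(\alpha,\beta]$ at which the maximum is attained. By \eqref{eq:upper} and \eqref{eq:lower}, $Ka\,w_\I(b)\ge a\sqrt\Delta/16$. Hence
\begin{equation}\label{eq:interior}
\min\{b-\alpha,\beta-b\}\ge w_\I(b)^2\ge\zeta .
\end{equation}

\noindent\textbf{Step 3: the chord.} Changing the sign of $Y$ if necessary, assume $\widetilde Y_b^\I=A$, and consider
\[
G=B_\I S_Y-A\,w_\I .
\]
Then $G(b)=0$, and $G\le0$ at admissible points. At the other integers of $[\alpha,\beta]$ we have $w_\I^2\le\rho$, so \eqref{eq:signal}, \eqref{eq:noise} and \textbf{b} give $G\le(K+2)\lambda\sqrt\rho$.

Cut $\I$ at the change-points and let $\I'=(\alpha',\beta']$ be the piece containing $b$. Its ends belong to $\mathcal E$. Its length is at least $\zeta$, because either both ends are change-points or \eqref{eq:interior} applies. The bounds on $G$ at $\alpha'$, $b$ and $\beta'$ give
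\[
B_{\I'}G(b)\ge-(K+2)\lambda\sqrt\rho .
\]
On $[\alpha',\beta']$, the function $B_\I S_Y$ differs from $S_Z$ by an affine function, which $B_{\I'}$ removes. Write $w'=w_{\I'}(b)$. Using \eqref{eq:noise} on $\I'$, and $\sqrt\rho\le\lambda/a$, we obtain
\begin{equation}\label{eq:chord}
A\,B_{\I'}w_\I(b)\le B_{\I'}S_Z(b)+(K+2)\lambda\sqrt\rho\le\sqrt2\,\lambda w'+(K+3)\lambda^2/a .
\end{equation}

To bound the left side from below, differentiate $w_\I^2$ twice in $t$. This gives $w_\I\ddot w_\I+\dot w_\I^2=-1/(\beta-\alpha)$. As $w_\I\le\sqrt T/2$, it follows that $\ddot w_\I\le-2T^{-3/2}$. So $w_\I(t)+T^{-3/2}t^2$ is concave on $[\alpha,\beta]$, and
\begin{equation}\label{eq:curve}
B_{\I'}w_\I(b)\ge T^{-3/2}(b-\alpha')(\beta'-b)\ge T^{-3/2}\zeta\,w'^2 .
\end{equation}
Put $y=aw'/\lambda$. Then \eqref{eq:lower}, \eqref{eq:chord} and \eqref{eq:curve} combine to give
\[
2^{-11}\theta^{7/2}y^2\le\sqrt2\,y+K+3 .
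\]
If $y\ge1$, the right side is at most $(K+5)y\le5y/\theta$. Thus $y\le5C_0/8$ in every case.

\medskip\noindent\textbf{Step 4: the induction.} Let $\eta$ be the end of $\I'$ nearer to $b$. By Step~3,
\[
|b-\eta|\le2w'^2\le C_0^2\lambda^2a^{-2}\le\zeta/16 .
\]
By \eqref{eq:interior}, $\eta$ is at distance at least $15\zeta/16$ from $\alpha$ and $\beta$, and so from $s$ and $e$. It is therefore a change-point other than $\eta_i$ and $\eta_j$, say $\eta=\eta_{k'}$ with $i<k'<j$. As $a_{k'}\le a$, we have $|b-\eta_{k'}|\le\Upsilon_{k'}$. The induction hypothesis applies to $(s,b]$ and $(b,e]$, which proves the claim.
\end{proof}

\section{Two Counterexamples}

These examples are not used in the proof. In both, the kernel is any one allowed by Assumption~\ref{as:kernel}, $u\equiv1$, $\delta_{t,i}=0$, $K=1$, $\eta_1=\lfloor T/2\rfloor$, and $f_t^*=0$ for $t\le\eta_1$.

\begin{example}[The probes can miss a small jump]\label{ex:probe}
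Let $\xi_t=0$ and $J_1(x)=\ell^r\psi((x-x_0)/\ell)$. Here $x_0$ is the centre of the cube, and $\psi\ne0$ is a fixed smooth function supported in the unit ball, scaled so that $J_1\in\mathcal H^r(L)$. Then $\kappa\asymp\ell^r$. Let $\ell\to0$ with $\ell\ge\log^{-2}T$. Since $\sigma_T/\sqrt T$ and $h$ decay polynomially in $T$, Assumption~\ref{as:snr} holds and $h=o(\ell)$.

With probability at least $(1-C\ell^d)^M\ge T^{-C'\ell^d}$, no probe is within $2\ell$ of $x_0$. In that case all $Y^m_t$ vanish and $\widehat K=0$. For $\ell=\log^{-2}T$ this probability tends to one. For $\ell^d=\log\log(T)/(2C'\log T)$ it is at least $\log^{-1/2}T$, which exceeds $3/\log T$ for large $T$.
\end{example}

\begin{example}[Too many layers cause false alarms]\label{ex:depth}
Let $J_1\equiv1$, $n=\lceil T^{d/r}\rceil$ and $\xi_t(x)\equiv\varepsilon_t$, where the $\varepsilon_t$ are i.i.d.\ and symmetric with $\PP(|\varepsilon_t|>z)=z^{-q-1}$ for $z\ge1$. Then $v$ decays polynomially, $\rho\le1$ for large $T$, and $\tau\asymp\log^\gamma T$. The last layer of $\mathcal J$ contains of order $\log^{C_{\mathcal K}\log2}T$ disjoint intervals $(\alpha,\beta]$. On each, consider the CUSUM statistic of $Y^1$ at the admissible time $\alpha+1$.

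Apply the Chebyshev argument behind \eqref{eq:phat} also to $n^{-1}\sum_i\varphi_h(u_1-x_{\alpha+1,i})$, whose conditional variance is $O(v)$. It shows that, with probability tending to one, the coefficient of $\varepsilon_{\alpha+1}$ is at least $c>0$ in all these statistics. Given such grids and probes, the statistics are independent. By symmetry, each exceeds $\tau$ in absolute value with probability at least $\PP(|\varepsilon_1|>\tau/c)/2\asymp\log^{-(q+1)\gamma}T$.

If $C_{\mathcal K}\log2>(q+1)\gamma$, the number of exceedances therefore tends to infinity in probability. FSBS cannot terminate without splitting every interval that has an exceedance. Hence $\widehat K\to\infty$ in probability, whatever the constant $C_\tau$.
\end{example}

\end{document}
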